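# Testing Cross-World Identification in Mediation and Dynamic Treatment Models without Faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber, Kloiber, and Lafférs (2024) show that three observable conditional independences are equivalent to sequential ignorability together with the validity of two suspected instruments. Their theorem needs faithfulness to a structural model with independent errors. We prove the equivalence without faithfulness, for an arbitrary joint distribution of potential outcomes and unobservables. Under overlap given the unobservables, it holds for all values of the coefficients in the treatment and mediator equations outside a null set. With binary variables five coefficients suffice, and none can be omitted. The three conditions then also imply cross-world independence and identify natural direct and indirect effects. A stability condition, strictly weaker than faithfulness, is necessary and sufficient for our result. We extend the analysis to any number of mediators, with unrestricted confounding within blocks of variables, and to treatment sequences with post-treatment covariates or sample selection.

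*JEL Classification:* C12, C21, C26

## 1 Introduction

Mediation analysis splits the effect of a treatment into a part that runs through an intermediate variable and a part that does not. Dynamic treatment evaluation compares sequences of interventions, such as a course followed by a wage subsidy. Both usually rest on sequential ignorability: each assignment is as good as random given the observed past (Robins, 1986). Natural direct and indirect effects need more. The potential outcome under one treatment must be independent of the potential mediator under another (Pearl, 2001; Imai, Keele, and Yamamoto, 2010). This cross-world condition can fail even when no experiment on the treatment and the mediator would reveal confounding (Robins and Richardson, 2010; Andrews and Didelez, 2021).

Huber, Kloiber, and Lafférs (2024), henceforth HKL, make sequential ignorability testable with one suspected instrument for the treatment and one for the mediator. By their Theorem 1, three observable conditional independences hold exactly when both assignments are ignorable and both instruments are valid. The theorem assumes that every independence reflects a separation in a causal graph (faithfulness). Its full counterfactual version also assumes that the graph represents structural equations with independent errors. HKL regard the cross-world condition as beyond the reach of their test.

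This study shows that a far weaker premise gives a stronger conclusion. We leave the joint distribution of potential outcomes, instruments, and unobservables unrestricted, apart from overlap and variation in the instruments. We ask only that the relevant independences do not hinge on the exact values of certain coefficients in the treatment and mediator equations. Faithfulness implies this stability condition. In every model, faithful or not, the condition holds for almost all values of the coefficients.

Under stability, the conditions of HKL are equivalent to their identifying assumptions and imply cross-world independence (Theorem 1). Outside the exceptional coefficient values, the same approach covers the conditional mean restrictions that are tested in practice. Theorem 2 shows that the ingredients of this result cannot be removed. Theorem 3 treats any number of mediators and any partition of the variables into blocks. It characterizes cross-world independence between blocks by observable conditions, whatever the confounding within blocks, and so yields testable conditions for path-specific effects. Theorem 4 allows for post-treatment covariates and sample selection.

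Our paper belongs to the literature on testing unconfoundedness with an auxiliary variable. De Luna and Johansson (2014) assume a valid instrument. Entner, Hoyer, and Spirtes (2013) and Huber and Kueck (2022) assume faithfulness instead. Huber, Kloiber, and Lafférs (2026) test full mediation in a single-world model, but retain faithfulness and confine their conclusions to factual outcomes. For a single treatment, Silva and Evans (2016) relax faithfulness and obtain bounds, Bucur, Claassen, and Heskes (2017) replace it by a prior, and Breunig (2026) derives unconfoundedness from an information constraint. Frölich and Huber (2017) identify natural effects with instruments that are assumed valid.

Faithfulness is known to be typical when all mechanisms of a model vary (Meek, 1995; Boeken, Forré, and Mooij, 2024). Such results say nothing about a given outcome equation, which may be atypical. Ours hold for every outcome equation.

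Several ideas are borrowed. Stability is the notion of Pearl (2000), restricted to a few independences and coefficients. Lemma 1 is the usual analyticity argument of the papers just cited. Tilting treatment odds is familiar from Kennedy (2019), and reading moments off the derivatives of a mixed logit from Fox, Kim, Ryan, and Bajari (2012). Varying the effect of the treatment on the mediator alone is related to the treatment decomposition of Robins and Richardson (2010). The identification formulas below are known. Our contribution is to derive their validity from observable conditions without a faithful graph.

Section 2 treats a single mediator, Section 3 several mediators, and Section 4 post-treatment covariates. Section 5 concludes. All proofs are in the Appendix.

## 2 Assumptions and implications with a single mediator

We observe pre-treatment covariates $X$, a suspected instrument $Z_1$, a treatment $D$, a second suspected instrument $Z_2$, a mediator $M$, and an outcome $Y$. In terms of potential values, $Z_2=Z_2(D)$, $M=M(D)$, and $Y=Y(D,M)$. Variables take values in standard Borel spaces and all functions are jointly measurable. The instruments are bounded real vectors, which a one-to-one recoding always achieves.

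The treatment and the mediator may be discrete or continuous. Let $\nu_1$ and $\nu_2$ be reference probability measures on their ranges, neither a point mass. Statements indexed by treatment or mediator values are meant for almost all values under these measures. Those involving $d$ and $d'$ are meant both for almost all pairs and for almost all $d$ with $d'=d$.

**Assumption 1 (Causal structure).** There are mutually independent $U,\varepsilon_1,\varepsilon_2$ such that $X$, $Z_1$, $Z_2(d)$, and $Y(d,m)$ are functions of $U$, $D$ is a function of $(U,\varepsilon_1)$, and $M(d)$ is a function of $(U,\varepsilon_2)$.

We call the unobserved $U$ a subject's type. Assumption 1 only fixes a causal order. It permits confounding of all variables, direct effects of the instruments, and any dependence across worlds. Let $K_1$ and $K_2(d)$ be the conditional distributions of $D$ and $M(d)$ given $U$. They are random probability measures.

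**Assumption 2 (Overlap for the treatment).** $K_1$ has a strictly positive density with respect to $\nu_1$.

**Assumption 3 (Overlap for the mediator).** $K_2(d)$ has a strictly positive density with respect to $\nu_2$.

These assumptions require some idiosyncratic noise in each assignment. The densities need not be bounded away from zero.

**Assumption 4 (Variation in the instruments).** Almost surely, neither the distribution of $Z_1$ given $X$ nor that of $Z_2$ given $(X,D)$ is a point mass.

This is weaker than the instrument relevance assumed by HKL.

We next attach coefficients to the two assignments. On the range of each, fix a countable algebra $\mathcal A$ generating the Borel sets. Choose sets $B_j\in\mathcal A$ whose indicators, with the constants, span the $\mathcal A$-simple functions. For a finite range, take all singletons but one. An assignment density $k$ is embedded in the family

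$$k^\theta(a)\ \propto\ k(a)\exp\Big\{\sum_j 1(a\in B_j)\,\theta_j'R\Big\}. \tag{2.1}$$

Here $R=(1,Z_1)$ for the treatment and $R=(1,Z_2(d),V(d))$ for the mediator. The vector $V(d)$ is a bounded function of $(d,U)$, may be empty, and is discussed below. Each equation has its own coefficients. Those on the constant are *intercepts* and the others are *slopes*. The vector $\theta$ collects them all, and is absolutely summable if infinite.

Changing $\theta$ replaces $K_1$ and $K_2(d)$ by $K_1^\theta$ and $K_2^\theta(d)$. It leaves the type, and hence all potential outcomes, untouched. The original model corresponds to $\theta=0$. For binary $D$ and $M$, the family can be written as

$$D=1\{\alpha_1+\beta_1'Z_1+H_1+e_1>0\},\qquad M(d)=1\{\alpha_2+\beta_2'Z_2(d)+\tau'V(d)+H_2(d)+e_2>0\},$$

with independent logistic errors $e_1,e_2$. The log odds $H_1$ and $H_2(d)$ are arbitrary functions of $U$, so no functional form is imposed.

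Define the *assignment states*

$$S_1=(Z_1,K_1),\qquad S_2(d)=(Z_2(d),K_2(d),V(d)).$$

**Assumption 5 (Common heterogeneity).** $S_2(d')$ is almost surely a function of $(X,S_2(d))$.

Assumption 5 determines which coefficients we need. Three cases with binary $D$ and $M$ illustrate this.

- If $D$ does not affect $Z_2$, and $H_2(1)$ is a strictly monotone function of $H_2(0)$ given $(X,Z_2)$, then $V$ can be empty. This covers the usual latent index model.
- If the individual effect $H_2(1)-H_2(0)$ is instead bounded but arbitrary, take $V(d)=(d-\tfrac12)\{H_2(1)-H_2(0)\}$. The scalar $\tau$ then multiplies the effect of the treatment on the mediator's index by $1+\tau$.
- If $D$ also affects $Z_2$, add the analogous term for $Z_2(1)-Z_2(0)$.

In any model, some scalar $V$ satisfies Assumption 5. Take a bounded one-to-one code of the integrals $\int_B g(Z_2(d),K_2(d))\,\nu_1(\mathrm dd)$, for $B\in\mathcal A$ and $g$ in a countable separating class of bounded functions. By martingale convergence, they determine $(Z_2(d),K_2(d))$ for almost all $d$. The researcher never needs to observe $V$.

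The identifying assumptions are those of HKL, with their numbering.

**Assumption 6 (Ignorable treatment).** (a) $Y(d,m)\perp D\mid X$. (b) $M(d)\perp D\mid X$.

**Assumption 7 (Ignorable mediator).** $Y(d',m)\perp M\mid D=d,X$.

**Assumption 8 (Valid treatment instrument).** (a) $Y(d,m)\perp Z_1\mid X$. (b) $M(d)\perp Z_1\mid X$.

**Assumption 9 (Valid mediator instrument).** $Y(d',m)\perp Z_2\mid D=d,X$.

Their testable implications are

$$Y\perp Z_1\mid D,X, \tag{TIa}$$
$$M\perp Z_1\mid D,X, \tag{TIb}$$
$$Y\perp Z_2\mid D,M,X. \tag{TIc}$$

We call (TIa), (TIb), and Assumptions 6 and 8 *stable* at $\theta$ if they hold at all nearby parameter values that have the same mediator slopes as $\theta$. We call (TIc) and Assumptions 7 and 9 stable if they hold at all nearby parameter values.

**Assumption 10 (Stability).** If (TIa)–(TIc) all hold at $\theta$, they are stable. If Assumptions 6–9 all hold at $\theta$, they are stable.

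Our main result ties both sets of conditions to two statements about the assignment states:

$$Y(d,m)\perp (S_1,S_2(d))\mid X, \tag{Sa}$$
$$K_2^\theta(d)\perp S_1\mid X. \tag{Sb}$$

A set of parameter values is *negligible* if it lies in a closed, nowhere dense set that has probability zero whenever the coordinates of $\theta$ are independent and atomless. With finitely many coefficients, such a set has Lebesgue measure zero.

**Theorem 1.** *Let Assumptions 1–5 hold.*

*(i) Assumption 10 is necessary and sufficient for the equivalences*

$$\text{Assumptions 6–9}\iff \text{(TIa), (TIb), (TIc)}\iff \text{(Sa), (Sb)}.$$

*(ii) Conditions (Sa) and (Sb) imply that*

$$(Z_1,D),\quad M(d'),\quad Y(d,m)\quad\text{are mutually independent given }X. \tag{CW}$$

*(iii) For every distribution of the type and every specification of the potential outcomes, Assumption 10 holds for all $\theta$ outside a negligible set. Outside this set, Assumptions 6 and 7 alone are equivalent to (TIa)–(TIc).*

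Statement (CW) contains the cross-world assumption of Pearl (2001) and the joint ignorability assumption of Imai, Keele, and Yamamoto (2010). For bounded $Y$, the testable implications therefore give the mediation formula

$$E[Y(d,M(d'))]=E\int E[Y\mid X,D=d,M=m]\;P(\mathrm dm\mid X,D=d'). \tag{2.2}$$

Assumption 5 is used only for statements with $d\ne d'$. The last part of the theorem says that the implications generically test sequential ignorability itself. The reason is that an invalid instrument with a generic coefficient is a confounder.

The next result compares our premise with that of HKL.

**Proposition 1.** *Suppose the model at $\theta=0$ is an acyclic structural model with independent errors, possibly with hidden variables, that satisfies the ordering, faithfulness, and relevance assumptions of HKL. Let $U$ collect all errors except those of $D$ and $M$, and let $V(d)$ be a function of $(d,X,Z_2(\cdot),K_2(\cdot))$. Then each of the two sets of conditions in Assumption 10 implies (Sa) and (Sb). In particular, under Assumptions 2, 3, and 5, Assumption 10 holds.*

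The converse is false. For instance, (Sa) and (Sb) allow the direct and indirect effects to cancel exactly, which faithfulness forbids.

The only restriction we add to those of HKL is that overlap holds given the type. For discrete $D$ and $M$, it can be traded for a further perturbation. Replacing each $K_t$ by $(1-\lambda)K_t+\lambda\nu_t$, with $0<\lambda<1$, creates overlap and does not change (Sa) or (Sb) at $\theta=0$. Stability can then be imposed on this mixed model. By Proposition 1, the implications are stable there whenever they hold in a faithful model.

HKL implement their test with conditional means, and faithfulness does not exclude cancellations in means. Our argument covers this case. It also retains their diagnostic reading of the three conditions.

**Corollary 1 (Diagnostics and mean restrictions).** *Let Assumptions 1–5 hold. The following statements hold outside a negligible set.*

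*(i) (TIa) implies 6(a) and 8(a). (TIb) implies 6(b) and 8(b). (TIc) implies 7 and 9 with $d'=d$.*

*(ii) Let $Y$ be bounded. Then (TIb) and the conditional mean versions of (TIa) and (TIc) hold if and only if (Sb) holds and $E[Y(d,m)\mid X,S_1,S_2(d)]=E[Y(d,m)\mid X]$. In that case (2.2) is valid.*

With a binary mediator, the conditions in (ii) are exactly the null hypothesis of HKL's test. That hypothesis thus generically identifies average natural effects.

We now ask what is lost when an ingredient is removed.

**Theorem 2.** *(i) Let $D$ and $M$ have finite ranges and let $Y$ be bounded. Suppose Assumptions 1–4 hold and (TIa)–(TIc) hold and are stable. Fix $d$ and $d'$. Let $y_m$ be the quantile function of $Y$ given $(X,D=d,M=m)$, and $q_m$ that of $K_2^\theta(d')(\{m\})$ given $(X,S_1,S_2(d))$. Vary the potential outcomes subject to these conditions, keeping $X$, the assignment states, and the observed distribution fixed. Then $E[Y(d,M(d'))]$ ranges over exactly*

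$$\Big[\sum_m E\int_0^1 y_m(u)q_m(1-u)\,\mathrm du,\ \ \sum_m E\int_0^1 y_m(u)q_m(u)\,\mathrm du\Big].$$

*If every $y_m$ is almost surely nonconstant, this interval is a point if and only if $K_2^\theta(d')$ is a function of $(X,S_1,S_2(d))$.*

*(ii) Let $D,M,Z_1,Z_2$ be binary and $V$ scalar. For each of $\alpha_1,\beta_1,\alpha_2,\beta_2,\tau$, there is a model satisfying Assumptions 1–5 with the following property. Whenever that coefficient is zero, (TIa)–(TIc) hold and one of Assumptions 6–9 fails, whatever the other four coefficients.*

*(iii) Without Assumption 2, it is possible that (TIa)–(TIc) hold and Assumption 6(a) fails for every $\theta$.*

By (i), a condition like Assumption 5 is necessary for natural effects. By (ii), the exceptional set in Theorem 1 cannot be removed, and no four of the five coefficients would do.

## 3 Modifications with several mediators and confounded blocks

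With several intermediate variables, it is rarely credible that all are unconfounded. Successive measurements of a mediator may share one unobserved cause, while health and earnings share another. Many path-specific effects only need independence between such groups (Shpitser, 2013). This section shows that this weaker property is also testable.

Let $D_1,\dots,D_T$ be the treatment and the intermediate variables in causal order, and write $D_{T+1}=Y$. Each $D_t$ with $t\le T$ is preceded by a suspected instrument $Z_t$. For a path $a=(a_1,\dots,a_T)$, let

$$S_t(a)=(Z_t(a),K_t(a),V_t(a))\quad(t\le T),\qquad S_{T+1}(a)=Y(a).$$

These are functions of $U$, and $S_t(a)$ depends on $a$ only through $a_{<t}$.

**Assumption 11 (Several stages).** For each $t\le T$:

- (a) Given $U$ and $D_{<t}=a_{<t}$, the variable $D_t$ has distribution $K_t^\theta(a)$. It is obtained by (2.1) from a positive $\nu_t$-density, with bounded $R=(1,Z_t(a),V_t(a))$ and coefficients specific to stage $t$.
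- (b) Almost surely, the distribution of $Z_t$ given $(X,D_{<t})$ is not a point mass.
- (c) $S_t(a')$ is almost surely a function of $(X,S_t(a))$.

This repeats Assumptions 1–5 at every stage. Let $\pi$ be any partition of $\{1,\dots,T+1\}$ into blocks. For stage $j$, let $I_j$ contain the earlier stages inside its block and $O_j$ the earlier stages outside it. The testable implications are

$$D_j\perp Z_{O_j}\mid X,D_{<j},Z_{I_j},\qquad j=2,\dots,T+1. \tag{TI$\pi$}$$

The identifying assumption lets every block $J$ live in its own world $a^J$:

$$\text{the collections }\big(S_t(a^J)\big)_{t\in J},\ J\in\pi,\text{ are mutually independent given }X. \tag{S$\pi$}$$

**Theorem 3.** *Under Assumption 11, for all $\theta$ outside a negligible set and every partition $\pi$,*

$$(\mathrm{S}\pi)\iff(\mathrm{TI}\pi).$$

*There is a unique finest partition satisfying $(\mathrm S\pi)$. Outside the negligible set, the observed distribution determines it.*

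Thus at most $T$ tests verify a proposed confounding structure. The blocks play the role of the confounded components of Tian and Pearl (2002), but no graph is assumed.

To state what is identified, let the $D_t$ with $t\le T$ be discrete and let $Y$ be bounded. Define the observable quantity

$$Q_J(a\mid X)=\int\prod_{t\in J}P\big(Z_t\in \mathrm dz_t,\,D_t=a_t\mid X,\,D_{<t}=a_{<t},\,Z_{I_t}=z_{I_t}\big),$$

where the factor for $t=T+1$ is the conditional mean of $Y$. For each block, let $a^J$ now be obtained from $a$ by overwriting some coordinates outside $J$ with constants. The constants may differ across blocks. Generate the variables recursively, with each stage in $J$ responding to the overwritten history $a^J$, and let $Y^*$ be the resulting outcome.

**Corollary 2 (Path-specific effects).** *Under Assumption 11 and outside the negligible set, $(\mathrm{TI}\pi)$ implies*

$$E[Y^*]=E\sum_a\prod_{J\in\pi}Q_J(a^J\mid X).$$

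Singleton blocks give the edge g-formula of Shpitser and Tchetgen Tchetgen (2016). One block for the treatment, one for the mediators, and one for the remaining variables give longitudinal mediation formulas as in Shpitser (2013). The blocks $\{D,Y\}$ and $\{M\}$ identify $E[Y(D,M(d))]$ with a confounded treatment, as in Fulcher et al. (2020). Bhattacharya and Nabi (2022) give graph-based tests for the related front-door model.

## 4 Post-treatment covariates and sample selection

Theorem 3 needs an instrument for every intermediate variable. For the effect of a treatment sequence, instruments for the treatments suffice.

Let $D_1,\dots,D_T$ be discrete treatments satisfying Assumption 11(a), with $V_t$ empty. Split the history observed before $D_t$ into controls $C_t$ and suspected instruments $Z_t$. Both are functions of $(U,D_{<t})$, so the controls may respond to earlier treatments.

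**Assumption 12 (Histories).** $C_t$ includes $D_{<t}$. For $t<T$, the history $(C_{t+1},Z_{t+1})$ determines $(C_t,Z_t,D_t)$. Almost surely, the distribution of $Z_t$ given $C_t$ is not a point mass.

The instruments need not be distinct. One binary variable can serve at every stage.

Fix a path $a$ and let $Y$ be bounded. Set $\mu_{T+1}=Y$ and

$$\mu_t=E[\mu_{t+1}\mid C_t,Z_t,D_t=a_t]\quad\text{on }\{D_{<t}=a_{<t}\}.$$

These are the iterated regressions of the g-formula (Robins, 1986; Bang and Robins, 2005). Consider three conditions, each required on $\{D_{<t}=a_{<t}\}$ for $t=1,\dots,T$:

$$E[Y(a)\mid C_t,D_t]=E[Y(a)\mid C_t], \tag{SI}$$
$$E[Y(a)\mid C_t,Z_t,D_t]=E[Y(a)\mid C_t], \tag{SV}$$
$$\mu_t\text{ is a function of }C_t. \tag{TIg}$$

The first is sequential mean ignorability, the second adds instrument validity, and the third is observable.

**Theorem 4.** *Under Assumptions 11(a) and 12, for all $\theta$ outside a negligible set,*

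$$\mathrm{(SI)}\iff\mathrm{(SV)}\iff\mathrm{(TIg)},$$

*and each implies $E[Y(a)]=E[\mu_1]$.*

Unlike the two-period Theorem 3 of HKL, this result allows the treatments to be confounded with each other. It also allows early instruments to affect later treatments. For sample selection, take $T=2$, let $D_2$ indicate that $Y$ is observed, and set $a=(d,1)$. Then (TIg) uses only observed outcomes, whereas (TIa) and (TIc) also involve missing ones.

## 5 Conclusion

The conditions of HKL characterize sequential ignorability and instrument validity without faithfulness. Under overlap given the type, it is enough that they do not depend on special values of the assignment coefficients. They then also deliver the cross-world independence needed for natural effects. Analogous conditions cover several mediators, confounded blocks, and longer treatment sequences.

Stability remains an assumption, and Theorem 2 shows that it cannot simply be dropped. Our results concern population distributions. Near the exceptional set, violations can be hard to detect, as they are under faithfulness (Robins, Scheines, Spirtes, and Wasserman, 2003). We make no claim of uniform power in finite samples.

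## References

Andrews, R. M., and V. Didelez (2021): "Insights into the cross-world independence assumption of causal mediation analysis," *Epidemiology*, 32, 209–219.

Bang, H., and J. M. Robins (2005): "Doubly robust estimation in missing data and causal inference models," *Biometrics*, 61, 962–973.

Bhattacharya, R., and R. Nabi (2022): "On testability of the front-door model via Verma constraints," *Proceedings of UAI*.

Boeken, P., P. Forré, and J. M. Mooij (2024): "Are Bayesian networks typically faithful?" arXiv:2410.16004.

Breunig, C. (2026): "Unconfoundedness as an information constraint," arXiv:2611.03550.

Bucur, I. G., T. Claassen, and T. Heskes (2017): "Robust causal estimation in the large-sample limit without strict faithfulness," arXiv:1704.01864.

de Luna, X., and P. Johansson (2014): "Testing for the unconfoundedness assumption using an instrumental assumption," *Journal of Causal Inference*, 2, 187–199.

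Entner, D., P. Hoyer, and P. Spirtes (2013): "Data-driven covariate selection for nonparametric estimation of causal effects," *Proceedings of AISTATS*.

Fox, J. T., K. Kim, S. P. Ryan, and P. Bajari (2012): "The random coefficients logit model is identified," *Journal of Econometrics*, 166, 204–212.

Frölich, M., and M. Huber (2017): "Direct and indirect treatment effects: causal chains and mediation analysis with instrumental variables," *Journal of the Royal Statistical Society B*, 79, 1645–1666.

Fulcher, I. R., I. Shpitser, S. Marealle, and E. J. Tchetgen Tchetgen (2020): "Robust inference on population indirect causal effects: the generalized front door criterion," *Journal of the Royal Statistical Society B*, 82, 199–214.

Huber, M., K. Kloiber, and L. Lafférs (2024): "Testing identification in mediation and dynamic treatment models," arXiv:2406.13826.

Huber, M., K. Kloiber, and L. Lafférs (2026): "Testing full mediation of treatment effects and the identifiability of causal mechanisms," arXiv:2603.04109.

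Huber, M., and J. Kueck (2022): "Testing the identification of causal effects in observational data," arXiv:2203.15890.

Imai, K., L. Keele, and T. Yamamoto (2010): "Identification, inference and sensitivity analysis for causal mediation effects," *Statistical Science*, 25, 51–71.

Kennedy, E. H. (2019): "Nonparametric causal effects based on incremental propensity score interventions," *Journal of the American Statistical Association*, 114, 645–656.

Lauritzen, S. L., A. P. Dawid, B. N. Larsen, and H.-G. Leimer (1990): "Independence properties of directed Markov fields," *Networks*, 20, 491–505.

Meek, C. (1995): "Strong completeness and faithfulness in Bayesian networks," *Proceedings of UAI*.

Pearl, J. (2000): *Causality*. Cambridge University Press.

Pearl, J. (2001): "Direct and indirect effects," *Proceedings of UAI*.

Robins, J. M. (1986): "A new approach to causal inference in mortality studies with a sustained exposure period," *Mathematical Modelling*, 7, 1393–1512.

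Robins, J. M., and T. S. Richardson (2010): "Alternative graphical causal models and the identification of direct effects," in *Causality and Psychopathology*. Oxford University Press.

Robins, J. M., R. Scheines, P. Spirtes, and L. Wasserman (2003): "Uniform consistency in causal inference," *Biometrika*, 90, 491–515.

Shpitser, I. (2013): "Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding," *Cognitive Science*, 37, 1011–1035.

Shpitser, I., and E. J. Tchetgen Tchetgen (2016): "Causal inference with a graphical hierarchy of interventions," *Annals of Statistics*, 44, 2433–2466.

Silva, R., and R. Evans (2016): "Causal inference through a witness protection program," *Journal of Machine Learning Research*, 17.

Tian, J., and J. Pearl (2002): "A general identification condition for causal effects," *Proceedings of AAAI*.

## A Appendix

### A.1 Notation and auxiliary results

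We use the notation of Section 3. Section 2 is the case $T=2$, $D_1=D$, $D_2=M$.

Let $A=(A_1,\dots,A_T)$ have law $\nu_1\otimes\dots\otimes\nu_T$ and be independent of $U$. From now on, $E$ is the expectation over $(U,A)$ and $E_\theta$ is the expectation in the population. Potential quantities without an argument are evaluated at $A$. By Fubini's theorem, a conditional independence for almost every path is the same as that independence given $A$.

Write $k_t^\theta$ for the density of $K_t^\theta$ at $A_t$, and $k_O^\theta=\prod_{t\in O}k_t^\theta$ for a set $O$ of stages. Integrating out the $A_t$ in decreasing order shows that $Ek_O^\theta=1$. The population law of $(U,D_{\le t})$ has density $k_{\le t}^\theta$ with respect to the law of $(U,A_{\le t})$. Population conditional means are therefore ratios

$$E[Fk_{\le t}^\theta\mid\mathcal C]\,/\,E[k_{\le t}^\theta\mid\mathcal C]. \tag{A.1}$$

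Since the density is positive, the two laws have the same null sets. They also agree on whether a conditional distribution is a point mass.

For each stage, let $\mathcal P_n$ be increasing finite partitions that exhaust $\mathcal A$, ignoring null cells. Let $B_n(A_t)$ be the cell containing $A_t$. For fixed $(U,A_{<t})$, martingale convergence gives

$$K_t^\theta(B_n(A_t))/\nu_t(B_n(A_t))\to k_t^\theta\quad\text{almost surely and in }L^1(\nu_t). \tag{A.2}$$

So $k_t^\theta$ is a positive function of $(A_t,K_t^\theta)$, and hence of $(A_t,S_t)$.

For a positive $\mathcal A$-simple function $w$, let $k^{\theta,w}$ be the density proportional to $wk^\theta$. It arises from $\theta$ by changing finitely many intercepts.

**Lemma 1.** *Consider any testable implication in the paper, Assumption 6(a) or 6(b), Assumption 7 with $d'=d$, (SI), or (SV). It holds either for all $\theta$ or only on a negligible set. If it holds on a nonempty relatively open subset of an affine subspace, it holds on that subspace.*

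*Proof.* The exponent in (2.1) is linear in $\theta$ and uniformly bounded by a multiple of $\|\theta\|_1$. Thus $L^\theta=k_O^\theta/k_O^0$ is real analytic as a map into $L^\infty$, and each $L^\theta$ is bounded away from zero. Integrals of bounded functions against $K_t^\theta$ are analytic for the same reason.

A ratio (A.1) equals $\tilde E[FL^\theta\mid\mathcal C]/\tilde E[L^\theta\mid\mathcal C]$, where $O=\{1,\dots,t\}$ and $\tilde E$ refers to the fixed density $k_O^0$. Conditional expectation is bounded and linear on $L^\infty$, and inversion is analytic. The ratio is therefore analytic whenever $F$ is.

Each listed condition states that a family of maps built by these operations, sums, and products vanishes. Taking second moments, it states that a family of real analytic functions $\Psi(\theta)$ vanishes. The last claim follows by restricting $\Psi$ to lines.

Suppose some $\Psi$ is not identically zero. Its zero set is closed and has no interior. If all partial derivatives vanished at a point, $\Psi$ would vanish after any change of finitely many coordinates, and by continuity everywhere. The zero set is thus covered by the countably many sets

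$$\{\partial^\ell\Psi=0,\ \partial_j\partial^\ell\Psi\ne0\},$$

where $\ell$ is a finite multi-index. Each meets every line parallel to axis $j$ in a countable set. By Fubini's theorem, it is null under independent atomless coordinates. ∎

**Lemma 2.** *Let $A$ be $\mathcal C$-measurable. Let $O$ be a set of stages, and let $Wk_{O'}^0$ be integrable for all $O'\subseteq O$.*

*(a) If, for a given $\theta$, $E[Wk_O^{\theta,w}\mid\mathcal C]=0$ for all $w=(w_t)_{t\in O}$, then $E[W\mid\mathcal C,K_O^\theta]=0$.*

*(b) If $E[Wk_O^\theta\mid\mathcal C]=0$ for all values of the coefficients of the stages in $O$, then $E[W\mid\mathcal C,S_O]=0$.*

*(c) Suppose $|W|$ is bounded by an integrable function of $(U,A_{<t})$. If $E[WK_t^\theta(B)\mid\mathcal C]=0$ for all $B\in\mathcal A$, then $E[Wk_t^\theta\mid\mathcal C]=0$.*

*Proof.* It suffices to prove (a) and (b) for one stage. For several stages, absorb the other densities into $W$, apply the one-stage result, enlarge $\mathcal C$, and repeat. Drop the index $t$ and fix an event $N\in\mathcal C$.

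(a) Let $p=(K^\theta(B))_{B\in\mathcal P_n}$. Take $w=1+s_B$ on cell $B$, with all $|s_B|<1$. Then $k^{\theta,w}=k^\theta w(A)/(1+s'p)$. Since $w(A)$ is positive and $\mathcal C$-measurable,

$$E\big[1_NWk^\theta/(1+s'p)\big]=0.$$

Expand in powers of $s$. All moments of the finite signed measure $E[1_NWk^\theta1(p\in\cdot)]$ vanish. It has compact support, so it is zero. Hence $E[Wk^\theta\mid\mathcal C,p]=0$. Letting $n\to\infty$ gives $E[Wk^\theta\mid\mathcal C,K^\theta]=0$. By (A.2), we may divide by $k^\theta$.

(b) By (a), $E[W\mid\mathcal C,K^\theta]=0$ for every $\theta$. Take $n$ so large that $\mathcal P_n$ has at least two cells. Let $H$ be the vector of log odds of its cells under $K$, relative to one base cell. For every matrix $\Gamma$, some $\theta$ turns these log odds into $H+\Gamma R$. Therefore

$$E\big[1_NW\exp(\mathrm i s'H+\mathrm i s'\Gamma R)\big]=0\quad\text{for all }s,\Gamma.$$

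For $s\ne0$, the vector $\Gamma's$ is arbitrary. By continuity, the Fourier transform of $E[1_NW1((H,R)\in\cdot)]$ vanishes everywhere. So $E[W\mid\mathcal C,H,R]=0$. Let $n\to\infty$.

(c) The cell $B_n(A_t)$ is $\mathcal C$-measurable. Thus $W$ times the left side of (A.2) has conditional mean zero. The $L^1(\nu_t)$ error in (A.2) is at most $2$, so dominated convergence gives the claim. ∎

The next lemma turns independence from the instruments into independence from the entire assignment states.

**Lemma 3.** *Let $C$ be a random element that includes $A$, let $F$ be bounded, and let $\rho$ be a product of densities of stages outside $O$, possibly empty. None of these depends on the coefficients of the stages in $O$. Suppose that, for each $t\in O$, the distribution of $Z_t$ given $C$ is almost surely not a point mass. If*

$$\varphi^\theta=\frac{E[F\rho k_O^\theta\mid C,Z_O]}{E[\rho k_O^\theta\mid C,Z_O]}$$

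*is a function of $C$ for all values of those coefficients, then*

$$E[(F-q)\rho\mid C,S_O]=0,\qquad\text{where } q=E[F\rho\mid C]/E[\rho\mid C].$$

*Proof.* Fix $\theta$ and $n$, and let $p_t$ be the vector of cell probabilities of $K_t^\theta$. For positive vectors $w=(w_t)_{t\in O}$, define $\varphi(C,Z_O;w)$ like $\varphi^\theta$, with $k_O^\theta$ replaced by $k_O^\theta/\prod_{t\in O}w_t'p_t$. Using a regular conditional distribution makes this function continuous in $w$.

Now change the coefficients so that $u_{tB}+v_{tB}'Z_t$ is added to the exponent of stage $t$ on cell $B$. The new factors in the numerators of the densities are functions of $(C,Z_O)$ and cancel. The ratio becomes

$$\varphi(C,Z_O;w(Z_O)),\qquad w_{tB}(z)=\exp(u_{tB}+v_{tB}'z_t).$$

Let $\tilde Z_O$ be a conditionally independent copy of $Z_O$ given $C$. By hypothesis, almost surely,

$$\varphi(C,Z_O;w(Z_O))=\varphi(C,\tilde Z_O;w(\tilde Z_O))$$

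for all rational $(u,v)$, and by continuity for all $(u,v)$.

If $Z_t\ne\tilde Z_t$, we can move $w_t(Z_O)$ freely while keeping $w_t(\tilde Z_O)$ and the weights of all other stages fixed. On this event, $\varphi(C,Z_O;\cdot)$ does not depend on $w_t$. That property is determined by $(C,Z_O)$, and $P(\tilde Z_t\ne Z_t\mid C,Z_O)>0$. It therefore holds almost surely, for each $t\in O$.

Thus $\varphi(C,Z_O;w)=\varphi^\theta$ for all $w$. Since $n$ was arbitrary and $\varphi^\theta$ is a function of $C$,

$$E[(F-\varphi^\theta)\rho k_O^{\theta,w}\mid C]=0\quad\text{for all }w.$$

Lemma 2(a) gives $E[(F-\varphi^\theta)\rho\mid C]=0$, so $\varphi^\theta=q$. Hence $E[(F-q)\rho k_O^\theta\mid C]=0$ for all coefficients of the stages in $O$. Apply Lemma 2(b). ∎

### A.2 Proofs of the identification results

**Proof of Theorem 1.** Let $\Theta^\circ$ be the affine subspace of parameters with the same mediator slopes as $\theta$. Suppose that either (TIa)–(TIc) hold and are stable, or Assumptions 6 and 7 hold and are stable. By Lemma 1, in the first case (TIa) and (TIb) hold on $\Theta^\circ$ and (TIc) holds everywhere. In the second case, Assumption 6 holds on $\Theta^\circ$ and Assumption 7 with $d'=d$ holds everywhere.

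Steps 1–3 derive (Sa) and (Sb) in both cases. Fix a bounded $f$, and put $F=f(Y(A))$ and $\mu=E[F\mid X,A]$. Let $G$ be any bounded function of $(X,S_1)$ with $E[G\mid X]=0$.

*Step 1: (Sb).* Fix $w$ and $B$, and let $F_1=K_2^{\theta,w}(B)$. We claim that

$$E[F_1\mid X,A,S_1]=E[F_1\mid X,A]. \tag{A.3}$$

Under (TIb), this is Lemma 3 with $O=\{1\}$, $C=(X,A)$, and $\rho=1$, because the ratio there is the probability of $M\in B$ given $(X,D,Z_1)$. Under Assumption 6(b), the variable $W=F_1-E[F_1\mid X,A]$ satisfies $E[WK_1^{\theta'}(B')\mid X,A]=0$ for all $B'$ and all treatment coefficients. Lemma 2(c) and (b) then give (A.3).

It follows that $E[GK_2^{\theta,w}(B)\mid X,A]=0$ for all $w$ and $B$. By Lemma 2(c) and (a), $E[G\mid X,A,K_2^\theta]=0$. Since $G$ was arbitrary, (Sb) holds.

*Step 2: the outcome and the treatment state.* We show that

$$E[F\mid X,A,S_1]=\mu. \tag{A.4}$$

Under Assumption 6(a), apply Lemma 2(c) and (b) to $W=F-\mu$.

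Under (TIa), apply Lemma 3 as in Step 1 to

$$F_w=\int f(Y(A_1,m))\,K_2^{\theta,w}(\mathrm dm).$$

This gives $E[GF_w\mid X,A]=0$ for all $w$. Let $w$ tend to the indicator of a cell $B\in\mathcal P_n$. By bounded convergence, the same equation holds with $F_w$ replaced by the $K_2^\theta$-average of $f(Y(A_1,\cdot))$ over $B$. As we condition on $A$, we may take $B=B_n(A_2)$.

These averages converge boundedly to $F$, by martingale convergence and the equivalence of $K_2^\theta$ and $\nu_2$. Thus $E[GF\mid X,A]=0$ for all $G$, which is (A.4).

*Step 3: (Sa).* Fix any treatment coefficients. Let $\rho$ be the corresponding treatment density and $q=E[F\rho\mid X,A]/E[\rho\mid X,A]$. We claim that

$$E[(F-q)\rho\mid X,A,S_2]=0. \tag{A.5}$$

Under (TIc), this is Lemma 3 with $O=\{2\}$ and $C=(X,A)$. Assumption 7 with $d'=d$ gives $E[(F-q)\rho K_2^{\theta'}(B)\mid X,A]=0$ for all $B$ and all mediator coefficients. In that case, Lemma 2(c) and (b) yield (A.5).

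Since $\rho$ is a function of $(A,S_1)$, (A.4) shows that $q=\mu$. So (A.5) holds with the same $q$ for all treatment coefficients. Apply Lemma 2(b) to the treatment stage, with $\mathcal C=\sigma(X,A,S_2)$. We obtain

$$E[F\mid X,A,S_1,S_2]=\mu. \tag{A.6}$$

As $f$ was arbitrary, (Sa) holds.

*Step 4: consequences of (Sa) and (Sb).* Condition (Sa) does not involve $\theta$. Condition (Sb) carries over to all of $\Theta^\circ$, because changing intercepts applies a fixed transformation to $K_2^\theta(d)$.

Conditioning on $D=d$ and $M=m$ reweights the law of $U$ by a function of $(S_1,S_2(d))$. By (Sa), the law of $Y$ given $(X,Z_1,Z_2,D=d,M=m)$ is therefore that of $Y(d,m)$ given $X$. This proves (TIc) at every parameter value. By (Sb), the law of $M$ given $(X,Z_1,D=d)$ is $E[K_2^\theta(d)\mid X]$. This proves (TIb), and the two facts together prove (TIa). Both hold on $\Theta^\circ$.

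Assumption 5 and (Sa) give

$$Y(d,m)\perp(S_1,S_2(d'))\mid X. \tag{A.7}$$

Given $U$, the pair $(D,M(d'))$ has law $K_1^\theta\otimes K_2^\theta(d')$, which is a function of $(S_1,S_2(d'))$. Hence $Y(d,m)\perp(Z_1,D,M(d'))\mid X$. Condition (Sb) adds $(Z_1,D)\perp M(d')\mid X$. This proves (CW), and with it Assumptions 6 and 8, on $\Theta^\circ$.

Independence (A.7) is preserved by conditioning on $D=d'$, which reweights by a function of $S_1$. This proves Assumptions 7 and 9 at every parameter value. Finally, for bounded $Y$, (A.7) yields

$$E_\theta[Y(d,M(d'))\mid X]=\int E[Y(d,m)\mid X]\;E[K_2^\theta(d')\mid X](\mathrm dm).$$

Both ingredients were just identified, so (2.2) follows.

*Conclusion.* Step 4 proves (ii). It also shows that (Sa) and (Sb) make both sets of conditions hold and be stable. Together with Steps 1–3, this proves both directions of (i).

For (iii), remove the finitely many negligible sets that Lemma 1 provides. At any remaining $\theta$, each of (TIa)–(TIc), 6(a), 6(b), and 7 with $d'=d$ either fails or holds everywhere. If (TIa)–(TIc) hold, or if Assumptions 6 and 7 hold, then Steps 1–3 apply. Step 4 gives all the other conditions and their stability. ∎

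**Proof of Corollary 1.** Outside a negligible set, each condition that holds does so for all $\theta$. Step 1 uses only (TIb), and (Sb) gives 6(b) and 8(b). Step 2 uses only (TIa), and (A.4) gives 6(a) and 8(a). Equation (A.5) uses only (TIc). It states that $Y(d,m)\perp S_2(d)\mid X,D=d$, which gives 7 and 9 with $d'=d$.

For (ii), Steps 2 and 3 treat each $f$ separately, so we may take $f(y)=y$. Conversely, (A.6) for this $f$ and (Sb) give the conditional mean versions of the calculations in Step 4, including (2.2). ∎

**Proof of Proposition 1.** Let $\mathbb G_D$ and $\mathbb G_{DM}$ be the causal graph without the arrows leaving $D$ and $\{D,M\}$, respectively. Under faithfulness as used by HKL, each condition is equivalent to its d-separation. By their Theorem 1, either set of conditions then gives the following separations:

- $M$ from $\{Z_1,D\}$ given $X$, in $\mathbb G_D$;
- $Y$ from $\{Z_1,D\}$ given $X$, in $\mathbb G_{DM}$;
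- $Y$ from $\{Z_2,M\}$ given $(X,D)$, in $\mathbb G_{DM}$.

By the contraction and composition properties of d-separation, $X$ separates $Y$ from $\{Z_1,D,Z_2,M\}$ in $\mathbb G_{DM}$.

Add the errors to the graph as nodes. For a node set $N$, let $N^*$ be the set of errors with a directed path to $N$ that avoids $X$. Two sets $N_1,N_2$ are d-separated by $X$ exactly when $X$ separates them in the moral graph on the ancestors of $N_1\cup N_2\cup X$ (Lauritzen et al., 1990). In that graph, $N_i^*$ is connected to $N_i$ without passing through $X$. So $X$ also separates $N_1^*$ from $N_2^*$, and these errors are independent given $X$.

In $\mathbb G_{DM}$, the variable $Y(d,m)$ is a function of $X$ and $\{Y\}^*$. The states $S_1$ and $S_2(d)$ are functions of $X$ and $\{Z_1,D,Z_2,M\}^*$. This gives (Sa). The same argument in $\mathbb G_D$ gives (Sb). Stability follows from Step 4 above. ∎

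**Proof of Theorem 2.** (i) The proof of Theorem 1 shows, without Assumption 5, that (TIa)–(TIc) hold and are stable exactly when (Sa) and (Sb) hold. Condition (Sb) does not involve the outcomes. Let $\mathcal G=\sigma(X,S_1,S_2(d))$. By Step 4, the constraints on the outcomes under $d$ say precisely that each $Y(d,m)$ has quantile function $y_m$ given $\mathcal G$.

Put $p_m=K_2^\theta(d')(\{m\})$. The target equals $\sum_mE[Y(d,m)p_m]$. The rearrangement inequality, applied given $\mathcal G$, yields the two bounds.

For attainment, add independent randomizers to $U$. Let $r_m$ be the randomized conditional rank of $p_m$, so that $r_m$ is uniform given $\mathcal G$ and $p_m=q_m(r_m)$. The choices $Y(d,m)=y_m(r_m)$ and $Y(d,m)=y_m(1-r_m)$ attain the endpoints. Mixing them with an independent coin attains every value in between.

The length of the interval is

$$\tfrac12\sum_mE\int_0^1\{y_m(u)-y_m(1-u)\}\{q_m(u)-q_m(1-u)\}\,\mathrm du.$$

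The integrand is nonnegative, and it is positive for small $u$ when both functions are nonconstant. This proves the last claim.

(ii) Omit $X$. Let $Z_1,Z_2\in\{0,1\}$ and $\xi\in\{-1,1\}$ be independent fair coins. Take $V(d)=(d-\frac12)\{H_2(1)-H_2(0)\}$. Write $p_1$ and $p_2(d)$ for the probabilities of the value $1$ under $K_1$ and $K_2(d)$. They equal $1/2$ unless stated otherwise.

- For $\beta_1$, let $p_1=\frac12+\frac\xi4$ and $Y(d,m)=\xi$. At $\beta_1=0$, the instrument $Z_1$ is independent of all other variables. Assumption 6(a) fails.
- For $\alpha_1$, let $p_1=\frac12+(1-Z_1)\frac\xi4$. If $Z_1=0$, let $Y(d,m)=1(\xi=1)$. If $Z_1=1$, let it be an independent Bernoulli variable with mean $(1+2d)/4$. At $\alpha_1=0$, we have $P(Y=1\mid D,Z_1)=(1+2D)/4$. Assumption 8(a) fails.

In both models (TIa) holds. So do (TIb) and (TIc), since $(Z_2,M)$ is independent of $(Z_1,D,Y)$. Exchanging the roles of $(Z_1,D)$ and $(Z_2,M)$ gives the models for $\beta_2$ and $\alpha_2$.

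For $\tau$, let $p_2(0)=\frac12+\frac\xi4$ and $Y(d,m)=dm\xi$, in the spirit of Robins and Richardson (2010). The pair $(Z_1,D)$ is independent of $(Z_2,\xi,\varepsilon_2)$, so (TIa) and (TIb) hold. At $\tau=0$, $\xi$ is independent of $(Z_2,M)$ given $D=1$, while $Y=0$ given $D=0$. So (TIc) holds. But $Y(1,1)=\xi$ depends on $M$ given $D=0$, and Assumption 7 fails.

(iii) With the same notation, let $p_1=(1+\xi)/4$ and $Y(d,m)=d\xi$. For every $\theta$, only subjects with $\xi=1$ are treated, so $Y=D$. Also, $M$ is independent of $(Z_1,D)$. Thus (TIa)–(TIc) hold, while $Y(1,m)=\xi$ depends on $D$. ∎

**Proof of Theorem 3.** By Assumption 11(c), for $t\le T$ the σ-field generated by $(X,S_t(a))$ is the same, up to null sets, for almost all $a$. We may therefore replace every path in $(\mathrm S\pi)$ by the path of the block containing $Y$. So $(\mathrm S\pi)$ says that the collections $S_J$, $J\in\pi$, are mutually independent given $(X,A)$.

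Fix $j$ and write $I=I_j$ and $O=O_j$. Let $F=K_j^\theta(B)$ if $j\le T$, and $F=f(Y(A))$ if $j=T+1$. By (A.1), the $j$th implication says that

$$\frac{E[Fk_I^\theta k_O^\theta\mid X,A,Z_I,Z_O]}{E[k_I^\theta k_O^\theta\mid X,A,Z_I,Z_O]} \tag{A.8}$$

does not depend on $Z_O$, for all $B$ or $f$.

"$\Rightarrow$" Under $(\mathrm S\pi)$, both conditional expectations contain the factor $E[k_O^\theta\mid X,A,Z_O]$. After cancelling it, the ratio does not involve $Z_O$.

"$\Leftarrow$" There are finitely many partitions, so by Lemma 1 we may assume that $(\mathrm{TI}\pi)$ holds for all $\theta$. We show by induction on $j$ that the blocks, restricted to stages up to $j$, are mutually independent given $(X,A)$. This is trivial for $j=1$. For the inductive step it suffices to prove

$$(S_j,S_I)\perp S_O\mid X,A. \tag{A.9}$$

The inductive hypothesis gives $S_I\perp S_O\mid X,A$. With Assumption 11(b), it follows that no $Z_t$ with $t\in O$ is degenerate given $C=(X,A,Z_I)$. Fix the coefficients outside $O$, and apply Lemma 3 to (A.8) with $\rho=k_I^\theta$. We obtain

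$$E[Fk_I^\theta\mid C,S_O]=q\,E[k_I^\theta\mid C,S_O]=q\,E[k_I^\theta\mid C],$$

where the second equality uses the inductive hypothesis. The right side is a function of $C$.

Let $G$ be a bounded function of $(X,A,S_O)$ with $E[G\mid X,A]=0$. The inductive hypothesis gives $E[G\mid C]=0$. Therefore

$$E[GFk_I^\theta\mid X,A]=0.$$

This holds for all coefficients of the stages in $I$, and $GF$ does not depend on them. Lemma 2(b) yields $E[GF\mid X,A,S_I]=0$.

If $j=T+1$, this is (A.9), since $f$ and $G$ are arbitrary. If $j\le T$, it holds for all $B$ and all coefficients of stage $j$. Lemma 2(c) and (b) then give $E[G\mid X,A,S_I,S_j]=0$, which is again (A.9).

Finally, the one-block partition satisfies $(\mathrm S\pi)$. If two partitions satisfy it, the second splits each block of the first into independent parts. Their common refinement thus satisfies it too, so there is a unique finest such partition. ∎

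**Proof of Corollary 2.** For a path $a$, let $W_J(a)$ be the product of the probabilities $K_t^\theta(a)(\{a_t\})$ over $t\in J$ with $t\le T$, multiplied by $Y(a)$ if $T+1\in J$. By construction,

$$E_\theta[Y^*\mid U]=\sum_a\prod_JW_J(a^J).$$

By Theorem 3, the factors are independent given $X$. It remains to show that $E[W_J(a)\mid X]=Q_J(a\mid X)$.

Work on $\{A=a\}$, and let $t\in J$ and $I=I_t$. The cancellation in (A.8) shows that the factor for $t$ in $Q_J$ is

$$E[1(Z_t\in\mathrm dz_t)\,k_t^\theta k_I^\theta\mid X,A,Z_I]\,/\,E[k_I^\theta\mid X,A,Z_I].$$

Multiplying the measure $E[1(Z_I\in\mathrm dz_I)k_I^\theta\mid X,A]$ by this kernel gives the same measure with $I\cup\{t\}$ in place of $I$. For $t=T+1$, replace $1(Z_t\in\mathrm dz_t)k_t^\theta$ by $Y(A)$. Iterating over $J$ and integrating out the instruments proves the claim. ∎

**Proof of Theorem 4.** By Lemma 1, it suffices to show that if one of the three conditions holds for all $\theta$, so do the others. All conditions below are meant for all $\theta$.

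At stage $t$, let $F=Y(a)1(A=a)$, $C=(C_t,A)$, $\rho=k_{<t}^\theta$, and $q=E[F\rho\mid C]/E[\rho\mid C]$. None of these depends on the coefficients of stage $t$. Consider the statement

$$E[(F-q)\rho\mid C,S_t]=0. \tag{A.10}$$

Condition (SI) at stage $t$ says that $E[(F-q)\rho K_t^\theta(B)\mid C]=0$ for all $B$. By Lemma 2(c) and (b), it implies (A.10). Since $Z_t$ and $K_t^\theta$ are functions of $S_t$, (A.10) implies (SV) at stage $t$, which in turn implies (SI). So (SI), (SV), and (A.10) are equivalent stage by stage.

We relate them to (TIg) by backward induction. Suppose that

$$\mu_t=E_\theta[Y(a)\mid C_t,Z_t,D_t=a_t]\quad\text{on }\{D_{<t}=a_{<t}\}. \tag{A.11}$$

This holds for $t=T$ by the definition of $\mu_T$. The right side is the ratio in Lemma 3 with $O=\{t\}$. Hence (TIg) at stage $t$ implies (A.10), and so (SV) at that stage. Conversely, (SV) at stage $t$ implies (TIg) at that stage.

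When they hold, $\mu_t=E_\theta[Y(a)\mid C_t,Z_t]$. Iterated expectations and Assumption 12 then give (A.11) for $t-1$. This proves the equivalence. At $t=1$ we obtain $E_\theta[\mu_1]=E[Y(a)]$. ∎
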